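\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{property}{Property}[section]
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\toL}{\xrightarrow[N\to\infty]{\mathcal L}}
\newcommand{\toP}{\xrightarrow[N\to\infty]{\mathcal P}}

\begin{document}

\title{\bf Adaptive increment ratio estimator of the memory parameter and goodness-of-fit test for non-Gaussian linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
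Bardet and Dola (2012, 2016) built an adaptive estimator of the memory parameter $d$ from a vector of increment ratio (IR) statistics. They obtained its asymptotic normality for Gaussian processes and left the case of linear processes open. We treat this case for $-1/2<d<5/4$. Let $\beta$ be the second order exponent of the spectral density and $\beta^*=\min(\beta,2d+1)$. Firstly, when $\beta^*<1$, the adaptive central limit theorem, its rate and the $\chi^2$ limit of the goodness-of-fit test hold for all i.i.d.\ innovations having a moment of order $2+2\beta^*<4$. This order cannot be lowered. Secondly, when $\beta^*>1$, the Gaussian theorem does not extend as it stands: the third and fourth cumulants create a bias which can slow the rate down to $N^{-1/3}$. Finally, for $1<\beta^*<2$, one additional regressor restores the Gaussian rate, under Cram\'er's condition and mild further conditions. We also prove that the asymptotic covariance matrix is positive definite, which had been assumed until now.
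\end{abstract}

\section{Introduction}

A time series has memory parameter $d$ when its spectral density behaves like $c_0|\lambda|^{-2d}$ at the origin. Fractional Gaussian noises and FARIMA processes are the standard examples. If the relative error in this approximation is $O(|\lambda|^\beta)$, the minimax rate for estimating $d$ from $N$ Gaussian observations is $N^{-\beta/(1+2\beta)}$ (Giraitis {\it et al.}, 1997). The classical semiparametric estimators reach it with a bandwidth that depends on $\beta$. Data-driven bandwidths that lose only a logarithmic factor were given for the log-periodogram estimator (Giraitis {\it et al.}, 2000), the local polynomial Whittle estimator (Andrews and Sun, 2004) and a wavelet estimator (Bardet {\it et al.}, 2008). Outside the Gaussian setting, the adaptive results that we know require a fourth moment. In particular, the adaptive central limit theorem (CLT) of Bardet and Bibi (2012) for wavelets concerns linear processes with symmetric innovations having four moments. See Roueff and Taqqu (2009) for deterministic scales.

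The increment ratio (IR) statistic of Surgailis {\it et al.} (2008) is an average of bounded, scale invariant functions of sums over windows of length $m$. Bardet and Dola (2012) combined several windows and selected $m$ from the data. Their main result (their Theorem 2) is a CLT for the resulting estimator, at the minimax rate up to a logarithm when $\beta\le 2d+1$. Bardet and Dola (2016) extended it from $|d|<1/2$ to $-1/2<d<5/4$. Both papers assume a Gaussian process, and both raise the question of linear processes (Remark 2 of the first, Remark 1 and Section 6 of the second). The second one suggests, from simulations, that a fourth moment should be enough.

Non-Gaussian limit theorems for statistics of IR type exist in other settings, namely tail index estimation (Vai\v{c}iulis, 2009) and diffusions or L\'evy processes (Bardet and Surgailis, 2011). There is also a large literature on a fixed functional of a linear process, for instance Ho and Hsing (1997), Cheng and Ho (2008) and Betken {\it et al.} (2025). It does not answer the question, because here the filter changes with $N$, the functional is discontinuous, and its mean must be known to second order.

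\medskip
This paper answers the question in three steps. Firstly, we prove the multidimensional CLT for linear processes and expand the mean of the IR statistic (Section \ref{Sec2}). The expansion contains a term $K/m$ which is absent for Gaussian processes. Secondly, we prove the adaptive CLT and the convergence of the goodness-of-fit test (Section \ref{Adapt}, Theorem \ref{main}). Put
$$\beta^*:=\min(\beta,2d+1).$$
If $\beta^*<1$, the only condition on the innovations is a moment of order $2+2\beta^*$. They may therefore be discrete, skewed, and without a fourth moment. If $1<\beta^*<2$, we cancel the term $K/m$ with one more regressor. Thirdly, we show that the order $2+2\beta^*$ cannot be lowered when $\beta^*<1$, and that the additional regressor cannot be omitted when $\beta^*>1$ (Section \ref{Sharp}). In particular, the Gaussian theorems can fail for innovations having moments of all orders. The proofs are collected in Section \ref{proofs}.

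\section{The multidimensional increment ratio statistic of a linear process}\label{Sec2}

Let $(\xi_t)_{t\in\Z}$ be i.i.d.\ with $\E\xi_0=0$ and $\E\xi_0^2=1$. Write $\varphi$ for the characteristic function of $\xi_0$ and $\kappa_3,\kappa_4,\dots$ for its cumulants, when they exist. Throughout, $-1/2<d<5/4$ and $\beta>0$.

\medskip\noindent
{\bf Assumption $SL(d,\beta)$:} {\em $X_t-X_{t-1}=\sum_{j\in\Z}a_j\xi_{t-j}$ for a real square summable sequence $(a_j)$. There exist $\varepsilon,c_0,c_0'>0$ and $c_1\in\R$ such that $A(\lambda):=(1-e^{-i\lambda})^{-1}\sum_ja_je^{-ij\lambda}$ and $f:=|A|^2/(2\pi)$ satisfy, for $0<\lambda<\mu<\pi$,}
\begin{equation}\label{SL}
f(\lambda)=c_0\lambda^{-2d}+c_1\lambda^{-2d+\beta}+O(\lambda^{-2d+\beta+\varepsilon}),\qquad |A(\mu)-A(\lambda)|^2\le c_0'\,\lambda^{-2d-1}(\mu-\lambda).
\end{equation}

\begin{rem}
If $X$ is a stationary linear process, causal or not, then $A$ is its transfer function and $f$ its spectral density. The second condition in \eqref{SL} follows from the usual bound $|A'(\lambda)|\le C\lambda^{-d-1}$ by the Cauchy--Schwarz inequality. The Gaussian class of Bardet and Dola (2012) is defined by the first condition and $|f'(\lambda)|\le C\lambda^{-2d-1}$. It is included in ours: take $A=\sqrt{2\pi f}$ and use $|\sqrt x-\sqrt y|^2\le|x-y|$.
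\end{rem}

Let $\psi(x_1,x_2):=|x_1+x_2|/(|x_1|+|x_2|)$, with $\psi(0,0):=1$. The IR statistic of $(X_1,\dots,X_N)$ is
$$
IR_N(m):=\frac1{N-3m}\sum_{k=0}^{N-3m-1}\psi\big(\Delta_m(k),\Delta_m(k+m)\big),\qquad \Delta_m(k):=\sum_{t=k+1}^{k+m}(X_{t+m}-X_t).
$$
To describe its limit, set $v(d):=\int_\R|e^{ix}-1|^4|x|^{-2d-2}dx$. Let $(Z^{(s)}(t))_{t\in\R}$, $s>0$, be jointly stationary centered Gaussian processes with
\begin{equation}\label{Zs}
\Cov\big(Z^{(s)}(t),Z^{(s')}(0)\big)=\frac1{v(d)(ss')^{d+1/2}}\int_\R e^{itx}(e^{isx}-1)^2(e^{-is'x}-1)^2\frac{dx}{|x|^{2d+2}}.
\end{equation}
For $d<1/2$ they are normalized second differences of a fractional Brownian motion. Define
$$
\sigma_{s,s'}(d):=\int_\R\Cov\Big(\psi\big(Z^{(s)}(0),Z^{(s)}(s)\big),\psi\big(Z^{(s')}(t),Z^{(s')}(t+s')\big)\Big)dt,\qquad\Gamma_p(d):=(\sigma_{i,j}(d))_{1\le i,j\le p}.
$$
This is the covariance matrix of the Gaussian theory. The fluctuations of $IR_N(m)$ are controlled under the next assumption, where $\gamma>0$.

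\medskip\noindent
{\bf Assumption $F(\gamma)$:} {\em Either $\E|\xi_0|^{2+2\vartheta}<\infty$ for some $\vartheta\in(0,1]$ with $4\gamma(d-1)<\vartheta$, or $\xi_0$ is symmetric and $\E\xi_0^4<\infty$. Moreover, if $\gamma\ge1$, Cram\'er's condition $\limsup_{|u|\to\infty}|\varphi(u)|<1$ holds.}

\medskip\noindent
For $d\le1$, any moment of order larger than $2$ meets the first requirement.

\begin{property}\label{MCLT}
(i) For every $p$, the matrix $\Gamma_p(d)$ is positive definite and continuous in $d\in(-1/2,5/4)$.

(ii) Under Assumptions $SL(d,\beta)$ and $F(\gamma)$, if $N/m\to\infty$ and $\liminf mN^{-1/(1+2\gamma)}>0$, then
$$
\sqrt{\frac Nm}\,\big(IR_N(jm)-\E\,IR_N(jm)\big)_{1\le j\le p}\toL\mathcal N\big(0,\Gamma_p(d)\big).
$$
\end{property}

We turn to the mean, and take two formulas from Surgailis {\it et al.} (2008). If $Z$ is a centered Gaussian pair with unit variances and correlation $x$, then $\E\psi(Z)=\Lambda(x)$. The correlation of $Z^{(1)}(0)$ and $Z^{(1)}(1)$ is $\rho(d)$. Here
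$$
\Lambda(x)=\frac2\pi\arctan y+\frac y\pi\log(1+y^{-2})\ \text{ with }y=\sqrt{\frac{1+x}{1-x}},\qquad\rho(d)=\frac98\cdot\frac{3^{2d-1}-1}{2^{2d-1}-1}-2,
$$
and $\rho(1/2)$ is defined by continuity. The derivative of $\Lambda$ with respect to $y$ is $\pi^{-1}\log(1+y^{-2})>0$. The last ratio equals $1+\int_2^3(u/2)^{2d-2}du\big/\int_1^2(u/2)^{2d-2}du$, so that $\rho'>0$ and $\rho(d)>\rho(-1/2)=-2/3$. Thus $\Lambda_0:=\Lambda\circ\rho$ is smooth and $\Lambda_0'>0$. The next assumption is stated for $0<\gamma<2$.

\medskip\noindent
{\bf Assumption $M(\gamma)$:} {\em $\E|\xi_0|^{2+2\gamma}<\infty$. If $\gamma<1$, nothing else is required. If $\gamma\ge1$, we also require that:
\begin{itemize}
\item Cram\'er's condition holds;
\item $A(\lambda)=\lambda^{-d}(A_0+O(\lambda^\delta))$ as $\lambda\downarrow0$, for some $A_0\in\mathbb C$ and $\delta>\gamma-1$;
\item $4\gamma(d-1)<1$ (which is automatic for $d\le9/8$), or $\xi_0$ is symmetric.
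\end{itemize}}
\noindent
Assumption $M(\gamma)$ implies $F(\gamma)$, with $\vartheta=\min(\gamma,1)$ in the first alternative. Its second item holds with $\delta=1$ for FARIMA filters and with $\delta=\beta$ for $A=\sqrt{2\pi f}$.

Let $\rho_m$ be the correlation of $\Delta_m(0)$ and $\Delta_m(m)$. When $\beta^*<2$, put $\ell(m):=\log m$ if $\beta=2d+1$ and $\ell(m):=1$ otherwise, and define
\begin{equation}\label{B}
B:=\frac{\Lambda'(\rho(d))}{c_0v(d)}\times\begin{cases}c_1\,v(d-\beta/2)\,\big(\rho(d-\beta/2)-\rho(d)\big)&\text{if }\beta<2d+1,\\-c_1\,(8+12\rho(d))&\text{if }\beta=2d+1,\\-D\,(8+12\rho(d))&\text{if }\beta>2d+1,\end{cases}
\end{equation}
where
$$
D:=\int_0^\infty\omega(\lambda)\,d\lambda,\qquad\omega(\lambda):=\frac{f(\lambda)\ind_{\lambda<\pi}}{4\sin^2(\lambda/2)}-c_0\lambda^{-2d-2}.
$$
So $B\ne0$ means $c_1\ne0$ in the first two cases and $D\neq0$ in the third.

\begin{property}\label{mean}
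Let Assumption $SL(d,\beta)$ hold.

(i) If $\beta^*<2$, then $\Lambda(\rho_m)=\Lambda_0(d)+(B+o(1))\,m^{-\beta^*}\ell(m)$ as $m\to\infty$. In all cases, $\Lambda(\rho_m)=\Lambda_0(d)+O(m^{-\gamma})$ for every $\gamma<\min(\beta^*,2)$.

(ii) If $M(\gamma)$ holds and $\gamma\le\beta^*$, then
$$
\E\,IR_N(m)=\Lambda(\rho_m)+\frac Km+o(m^{-\gamma}).
$$
Here $K:=0$ if $\gamma<1$. If $\gamma\ge1$, $K$ is the linear combination of $\kappa_4$ and $\kappa_3^2$ given in \eqref{K}, whose coefficients depend only on $d$ and $\arg A_0$.
\end{property}

Fix $p\ge3$. Let $\widehat d_N(m):=\Lambda_0^{-1}(IR_N(m))$ if this defines a point of $(-1/2,5/4)$, and $\widehat d_N(m):=0$ otherwise. Put
$$
\widehat D_N(m):=(\widehat d_N(jm))_{1\le j\le p},\qquad\Sigma(d):=\Lambda_0'(d)^{-2}\Gamma_p(d),\qquad\widehat\Sigma_N(m):=\Sigma(\widehat d_N(m)).
$$
We use two regression designs, indexed by $r\in\{1,2\}$. The matrix $J_1$ has the single column $(1)_{1\le j\le p}$, and $J_2$ has the columns $(1)_{1\le j\le p}$ and $(1/j)_{1\le j\le p}$. Define
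$$
\widehat Q_N(m):=\min_{\theta\in\R^r}\big(\widehat D_N(m)-J_r\theta\big)^\top\widehat\Sigma_N(m)^{-1}\big(\widehat D_N(m)-J_r\theta\big),\qquad\widehat T_N(m):=\frac Nm\,\widehat Q_N(m),
$$
and let $\widetilde d_N(m)$ be the first coordinate of the minimizer. For $r=1$ these are the estimator and the test statistic of Bardet and Dola (2012). The design $r=2$ absorbs the term $K/m$, in the spirit of the bias-reduced regression of Andrews and Guggenberger (2003). Let $\sigma_r^2(d)$ be the upper left entry of $(J_r^\top\Sigma(d)^{-1}J_r)^{-1}$.

\begin{thm}\label{fixed}
Assume $SL(d,\beta)$ and $M(\gamma)$ with $\gamma\le\beta^*$. Let $m\sim CN^\alpha$ with $C>0$ and $(1+2\gamma)^{-1}<\alpha<1$. Then
\begin{equation}\label{vec}
\sqrt{\frac Nm}\Big(\widehat d_N(jm)-d-\frac K{\Lambda_0'(d)\,jm}\Big)_{1\le j\le p}\toL\mathcal N\big(0,\Sigma(d)\big).
\end{equation}
If $r=2$, or $K=0$, or $\alpha>1/3$, then $\sqrt{N/m}\,(\widetilde d_N(m)-d)\toL\mathcal N(0,\sigma_r^2(d))$ and $\widehat T_N(m)\toL\chi^2(p-r)$.
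\end{thm}

\section{Adaptive estimator and adaptive goodness-of-fit test}\label{Adapt}

The window is selected by the rule of Bardet {\it et al.} (2008) and Bardet and Dola (2012). Let $\widehat\alpha_N$ be the smallest minimizer of $\alpha\mapsto\widehat Q_N([N^\alpha])$ on
$$
\mathcal A_N:=\big\{k/\log N:\ k\in\N,\ \log N\le e^k\le N/\log N\big\}.
$$
This is their grid with both ends trimmed, since the asymptotic results give no information when $m$ or $N/m$ stays bounded. Then set
$$
\widetilde\alpha_N:=\widehat\alpha_N+\frac{6\,\widehat\alpha_N}{(p-2)(1-\widehat\alpha_N)}\cdot\frac{\log\log N}{\log N},\qquad\widetilde m_N:=[N^{\widetilde\alpha_N}],\qquad\widetilde d_N^{(IR)}:=\widetilde d_N(\widetilde m_N),\qquad\widetilde T_N^{(IR)}:=\widehat T_N(\widetilde m_N),
$$
with any convention when a window is too long for the sample. The procedure uses neither $\beta$ nor the law of $\xi_0$. We first show that it works whenever the bias left by the regression has an exact order.

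\begin{prop}\label{select}
Assume $SL(d,\beta)$ and $F(\gamma)$ with $0<\gamma<2$. Suppose that, with $\ell\equiv1$ or $\ell=\log$,
\begin{equation}\label{exact}
\E\,IR_N(m)=\Lambda_0(d)+\frac{K'}m+(B'+o(1))\,m^{-\gamma}\ell(m),\qquad B'\ne0,
\end{equation}
where $K'=0$ if $r=1$, and $\gamma\ne1$ if $r=2$. Let $m_N^*:=(N\ell(N)^2)^{1/(1+2\gamma)}$. Then
\begin{equation}\label{window}
\log\frac{N^{\widehat\alpha_N}}{m_N^*}=O_P(1),\qquad\log\frac{\widetilde m_N}{m_N^*(\log N)^{3/((p-2)\gamma)}}=O_P(1),
\end{equation}
\begin{equation}\label{ACLT}
\sqrt{\frac N{\widetilde m_N}}\,\big(\widetilde d_N^{(IR)}-d\big)\toL\mathcal N\big(0,\sigma_r^2(d)\big),\qquad\widetilde T_N^{(IR)}\toL\chi^2(p-r).
\end{equation}
\end{prop}

Together with Property \ref{mean}, this gives our main result.

\begin{thm}\label{main}
Assume $SL(d,\beta)$ with $\beta^*<2$ and $B\neq0$. Suppose that one of the following holds:
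\begin{itemize}
\item[(a)] $\beta^*<1$, $\E|\xi_0|^{2+2\beta^*}<\infty$, and $r=1$ or $r=2$;
\item[(b)] $\beta^*=1$, $M(1)$ holds, $r=1$ and $B+K\ne0$;
\item[(c)] $\beta^*>1$, $M(\beta^*)$ holds, and either $r=2$ or $K=0$.
\end{itemize}
Then \eqref{window} and \eqref{ACLT} hold with $\gamma=\beta^*$. In particular, if $\beta<2d+1$,
$$
\widetilde d_N^{(IR)}-d=O_P\Big(N^{-\frac\beta{1+2\beta}}(\log N)^{\frac3{2(p-2)\beta}}\Big).
$$
If $\beta=2d+1$, the same bound holds with an additional factor $(\log N)^{1/(1+2\beta)}$.
\end{thm}

\begin{rem}
For $\beta\le2d+1$ this is the minimax rate up to a logarithm. The limits in \eqref{ACLT} do not involve the law of $\xi_0$, so confidence intervals and critical values require no estimate of a cumulant.
\end{rem}

\begin{rem}
For a Gaussian process with $|d|<1/2$ we have $\beta^*<2$, Assumption $M(\beta^*)$ holds and $K=0$. The case $r=1$ then gives the adaptive CLT of Bardet and Dola (2012), on the trimmed grid. The condition $B\ne0$ is the lower bound on the bias on which their argument also rests. Theorem \ref{main} does not cover $\beta^*\ge2$, which can only occur for $d\ge1/2$. Theorem \ref{fixed} does, and so does Proposition \ref{select}, with $r=\gamma=1$, when $M(1)$ holds and $K\ne0$.
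\end{rem}

\section{Examples and sharpness of the conditions}\label{Sharp}

The FARIMA$(0,d,0)$ process corresponds to $A(\lambda)=(1-e^{-i\lambda})^{-d}$ and satisfies $SL(d,2)$. For $0<|d|<1/2$ we have $\beta^*=2d+1$. Analytic continuation of $\int_0^\pi(2\sin(\lambda/2))^sd\lambda=\pi\Gamma(s+1)/\Gamma(1+s/2)^2$ gives $D=\Gamma(-2d-1)/(2\Gamma(-d)^2)\ne0$. Suppose that $\E|\xi_0|^{4+4d}<\infty$. Theorem \ref{main} then applies with no other condition if $d<0$, and with $r=2$ under Cram\'er's condition if $d>0$.

The next theorem shows that the second regressor and the moment condition are both needed.

\begin{thm}\label{sharp}
(i) Let $\xi_0$ satisfy Cram\'er's condition, $\E\xi_0^4<\infty$ and $\E\xi_0^3\ne0$, and let $X$ be the FARIMA$(0,d,0)$ process. For all but finitely many $d\in(0,1]$ we have $K\ne0$, and the estimator with $r=1$ satisfies
$$
\frac{\log|\widetilde d_N^{(IR)}-d|}{\log N}\toP-\frac13.
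$$
(ii) Let $0<\gamma<\beta<1$ and $A(\lambda)=(1+|\lambda|^\beta)^{1/2}$, so that $SL(0,\beta)$ holds with $\beta^*=\beta$ and $B\ne0$. Let $\xi_0$ have a symmetric Pareto law with index $2+2\gamma$ and variance $1$. Then, for $r=1$ and for $r=2$,
$$
\frac{\log|\widetilde d_N^{(IR)}-d|}{\log N}\toP-\frac\gamma{1+2\gamma}>-\frac\beta{1+2\beta}.
$$
\end{thm}

\begin{rem}
In (ii), $\gamma$ may be arbitrarily close to $\beta$. Hence Theorem \ref{main}(a) becomes false if $2+2\beta^*$ is replaced by a smaller order. In (i) with $d<1/2$, Gaussian innovations would give the limit $-(2d+1)/(4d+3)<-1/3$. Now take centered exponential innovations, $d\in(0,1/2)$ outside the exceptional set, and $m\sim N^\alpha$ with $(4d+3)^{-1}<\alpha<1/3$. By \eqref{vec}, $\sqrt{N/m}\,|\widehat d_N(m)-d|\to\infty$ in probability, although this window is admissible in the Gaussian case. These statements concern the IR estimators. They are not minimax lower bounds.
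\end{rem}

\section{Proofs}\label{proofs}

Assumption $SL(d,\beta)$ is in force and $m$ is large. The letters $C,c,\epsilon$ denote positive constants which may change from line to line. They do not depend on $N$, on $m$, or on the truncation parameter $L$ introduced below. Put $V_m^2:=\E\Delta_m(0)^2$ and
$$
Y_m(k):=V_m^{-1}\big(\Delta_m(k),\Delta_m(k+m)\big)=\sum_{j\in\Z}w_m(j)\,\xi_{k+j}.
$$
The weights $w_m(j)\in\R^2$ have Fourier transform
$$
\widehat w_m(\lambda):=\sum_jw_m(j)e^{ij\lambda}=V_m^{-1}A(\lambda)P_m(\lambda),\qquad P_m(\lambda):=\frac{(e^{im\lambda}-1)^2}{1-e^{-i\lambda}}\,(1,e^{im\lambda}).
$$
Let $R_m$ and $R$ be the $2\times2$ correlation matrices with off-diagonal entries $\rho_m$ and $\rho(d)$. Since $f(\lambda)\le C|\lambda|^{-2d}$, the substitution $\lambda=x/m$ and dominated convergence give $V_m^2\sim c_0v(d)m^{2d+1}$. They also show that the correlation of $\Delta_{m_1}(k)$ and $\Delta_{m_2}(0)$ tends to \eqref{Zs} when $(m_1,m_2,k)/m\to(s,s',t)$. In particular $R_m\to R$, which is positive definite.

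For $I\subset\Z$ and $x>0$, let
$$
\tau_I^2:=\sum_{j\in I}|w_m(j)|^2,\qquad\tau(x):=\tau_{\{|j|>x\}},\qquad U_I:=\sum_{j\notin I}w_m(j)\xi_j.
$$
Let $\E_I$ denote integration with respect to $(\xi_j)_{j\in I}$. The operators $\E_I$ are commuting orthogonal projections of $L^2$. The inequality of Efron and Stein (1981) reads
$$
\|(1-\E_I)F\|_2^2\le\sum_{j\in I}\|(1-\E_{\{j\}})F\|_2^2 .
$$
We write $\Inf(F)$ for the right side when $I=\Z$, so that $\Var F\le\Inf(F)$. Finally, $\varphi_U$ is the characteristic function of a vector $U$, and $e_\theta:=(\cos\theta,\sin\theta)$.

Four lemmas prepare the proof of Property \ref{MCLT}.

\begin{lemma}\label{weights}
(a) If $2\le q\le\infty$ and $d+1/q>0$, then $\|w_m\|_q\le Cm^{1/q-1/2}$. In particular $\|w_m\|_\infty\le Cm^{-\epsilon}$.

(b) If $0<\sigma<\min(1/2,3/2-d)$, then $\tau(x)\le C(m/x)^\sigma$ for $x\ge m$.
\end{lemma}

\begin{proof}
With $\pi_m(\lambda):=\min(m^2|\lambda|,1/|\lambda|)$ we have $|P_m|\le C\pi_m$ and $|P_m'|\le C\pi_m\cdot(m+1/|\lambda|)$ on $[-\pi,\pi]$. Hence
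\begin{equation}\label{env}
|\widehat w_m(\lambda)|\le Cm^{1/2}H(m|\lambda|),\qquad H(x):=\min(x^{1-d},x^{-1-d}).
\end{equation}
In (a), $H\in L^{q'}(0,\infty)$ for the conjugate exponent $q'$, and the Hausdorff--Young inequality gives the bound. Some $q>2$ is always admissible, because $d>-1/2$.

For (b), let $0<t\le1/m$. If $2t\le|\lambda|\le\pi-2t$, then $t(m+1/|\lambda|)\le3/2$, and \eqref{SL} and the bound on $P_m'$ give
$$
|\widehat w_m(\lambda+t)-\widehat w_m(\lambda)|^2\le CmH(m|\lambda|)^2\,t\Big(m+\frac1{|\lambda|}\Big)\le CmH(m|\lambda|)^2(mt)^{2\sigma}\Big(1+\frac1{m|\lambda|}\Big)^{2\sigma}.
$$
The integral of the right side is at most $C(mt)^{2\sigma}$, because $2-2d-2\sigma>-1$. By \eqref{env}, the remaining values of $\lambda$ contribute at most $C(mt)^{3-2d}+Ct$. Parseval's identity gives $\sum_j|w_m(j)|^2|e^{ijt}-1|^2\le C(mt)^{2\sigma}$. Average this over $t\in(0,1/x)$. For $|j|>x$ the average of $|e^{ijt}-1|^2$ is at least $2(1-\sin1)$, which proves (b).
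\end{proof}

The next lemma writes $\psi$ as a mixture of logarithms of linear forms. It is a planar form of the classical Fourier transform of homogeneous functions (Stein and Weiss, 1971, Chapter IV). Representations of this kind are used for norms by Kalton {\it et al.} (2007).

\begin{lemma}\label{fourier}
There exists a real $\Omega\in L^2(0,2\pi)$ with $\int\Omega=0$ such that the functional
$$
\Theta(F):=\int_0^{2\pi}\Omega(\theta)\int_0^\infty F(se_\theta)\,\frac{ds}s\,d\theta
$$
has the following property. If $U$ and $U'$ are square integrable random vectors of $\R^2$ whose characteristic functions are $O(|t|^{-2})$ at infinity, then $\E\psi(U)-\E\psi(U')=\Theta(\mathrm{Re}\,\varphi_U-\mathrm{Re}\,\varphi_{U'})$.
\end{lemma}

\begin{proof}
The function $\theta\mapsto\psi(e_\theta)$ is Lipschitz and $\pi$-periodic. So it equals $\sum_n\psi_ne^{2in\theta}$ with $\sum n^2|\psi_n|^2<\infty$. Recall that $\log|\cos\theta|=-\log2-\sum_{n\ne0}(-1)^ne^{2in\theta}/(2|n|)$, and set $\Omega(\theta):=\pi^{-1}\sum_n(-1)^n|n|\psi_ne^{2in\theta}$. Comparing Fourier coefficients of continuous functions and using $\int\Omega=0$, we get
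$$
\psi(x)=\psi_0-\int_0^{2\pi}\Omega(\theta)\log|\langle x,e_\theta\rangle|\,d\theta\qquad(x\ne0).
$$
For $y\neq0$, the integral $\int_0^T(\cos s-\cos sy)\,ds/s=\int_T^{T|y|}(1-\cos s)\,ds/s$ is bounded by $2|\log|y||$ and tends to $\log|y|$ as $T\to\infty$. The variables $\langle U,e_\theta\rangle$ have uniformly bounded densities and second moments. Hence $\sup_\theta\E|\log|\langle U,e_\theta\rangle||<\infty$, and the same holds for $U'$. Fubini's theorem and dominated convergence conclude the proof.
\end{proof}

From now on Assumption $F(\gamma)$ holds. We fix $\sigma$ and $\nu$ with
\begin{equation}\label{sigmanu}
1/4<\sigma<\min(1/2,3/2-d),\qquad\nu>2\gamma(1-2\sigma),
\end{equation}
and such that, in the first alternative of $F(\gamma)$, $\|w_m\|_\infty^{2\vartheta}\le Cm^{-\nu}$. Lemma \ref{weights}(a) makes this possible. If $d\le1$, take $\nu$ small and then $\sigma$ close to $1/2$. If $d>1$, take $\nu=\vartheta$ and $\sigma$ close to $3/2-d$.

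We smooth $\psi$ with a band-limited kernel, as in Esseen's method. Let $W$ be a symmetric random vector, independent of $(\xi_t)$, with a Schwartz density that is positive at $0$, and with $\varphi_W$ supported in the unit disc. Set
$$
h:=\begin{cases}m^{-(1+\gamma)/4}&\text{if }\gamma<1,\\m^{-\gamma}&\text{if }\gamma\ge1,\end{cases}\qquad\psi^h(x):=\E\psi(x+hW),\qquad\eta_m(k):=\psi^h(Y_m(k)).
$$

\begin{lemma}\label{smooth}
There exists $\tau_0>0$ such that the following hold.
\begin{itemize}
\item[(a)] If $\tau_I\le2\tau_0$ and $|t|\le1/h$, then $|\varphi_{U_I}(t)|\le e^{-c\min(|t|^2,m)}\le C_n(1+|t|)^{-n}$ for every $n$.
\item[(b)] $\E|\psi^h(Y)-\psi(Y)|\le Cm^{-\gamma-\epsilon}$, both for $Y=Y_m(0)$ and for $Y\sim\mathcal N(0,R_m)$.
\item[(c)] $\|(1-\E_I)\eta_m(0)\|_2^2\le C\tau_I^{5/3}$ for every $I$.
\item[(d)] If $\tau_I\le\tau_0$, then $\Inf(\E_{I^c}\eta_m(0))\le C(\tau_I^4+m^{-\nu}\tau_I^2)$. The same bound holds for $\Var(\E_{I^c}\eta_m(0))$ for every $I$.
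\end{itemize}
\end{lemma}

\begin{proof}
(a) Choose $\tau_0$ so that the eigenvalues of $R_m$ exceed $12\tau_0^2$. Lemma \ref{weights}(a) with some $q>2$ shows that the weights with $|w_m(j)|>Mm^{-1/2}$ have a sum of squares at most $CM^{2-q}$. Fix $M$ so that this is at most $4\tau_0^2$. Let $S$ be the set of $j\notin I$ with $|w_m(j)|\le Mm^{-1/2}$, and put $u_j:=\langle w_m(j),t\rangle$. Then $\sum_{j\in S}u_j^2\ge4\tau_0^2|t|^2$.

If $\gamma<1$, then $1/h=o(\sqrt m)$. The $u_j$, $j\in S$, are therefore uniformly small, and $|\varphi(u_j)|\le e^{-u_j^2/4}$. If $\gamma\ge1$, Cram\'er's condition gives $|\varphi(u)|\le e^{-c\min(u^2,1)}$ on $\R$, and $\min(u_j^2,1)\ge u_j^2/(1+M^2|t|^2/m)$ for $j\in S$. In both cases, taking the product over $S$ proves the first inequality. The second holds because $1/h$ is a power of $m$.

By Fourier inversion, $U_I+hW$ has a density bounded by $C$. For $s\ge h$ and $x\in\R^2$ it follows that
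\begin{equation}\label{ball}
\Pr(|U_I-x|\le s)\le\frac{\Pr(|U_I+hW-x|\le2s)}{\Pr(|W|\le1)}\le Cs^2.
\end{equation}

(b) Both vectors $Y$ satisfy \eqref{ball} and $\E|Y|^2=2$. Let $s\ge h$, $|u|\le s$ and $\delta_u(x):=|\psi(x+u)+\psi(x-u)-2\psi(x)|$. The function $\psi$ is homogeneous of degree $0$ and Lipschitz on the circle. Outside the three lines $x_1=0$, $x_2=0$, $x_1+x_2=0$, its Hessian is $O(|x|^{-2})$. So for $|x|\ge2s$ we have $\delta_u(x)\le Cs/|x|$, and $\delta_u(x)\le Cs^2/|x|^2$ if $x$ is at distance more than $s$ from these lines.

Consider an annulus $\{y\le|x|<2y\}$ with $y\ge2s$. By \eqref{ball} it has probability at most $Cy^2$. Its part within distance $s$ of the lines is covered by $Cy/s$ discs of radius $s$, and so has probability at most $Cys$. The annulus thus contributes at most $Cs^2$ to $\E\delta_u(Y)$. The sets $\{|x|<2s\}$ and $\{|x|\ge1/h\}$ have probability at most $Cs^2$, and $C\log m$ annuli cover the rest. Hence $\E\delta_u(Y)\le Cs^2\log m$. Take $u=hW$ and $s=h\max(1,|W|)$. By the symmetry of $W$, $\E|\psi^h(Y)-\psi(Y)|\le Ch^2\log m\le Cm^{-\gamma-\epsilon}$.

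(c) We may assume $\tau_I\le\tau_0$. We have $|\psi(x+u)-\psi(x)|^2\le C\min(1,|u|/|x|)^2\le C(|u|/|x|)^{5/3}$. Also $\E|U_I+hW|^{-5/3}\le C$, since the density is bounded. The vector $Y_m(0)-U_I$ is independent of $(U_I,W)$. Jensen's inequality therefore gives
$$
\|(1-\E_I)\eta_m(0)\|_2^2\le\E|\psi^h(Y_m(0))-\psi^h(U_I)|^2\le C\,\E|Y_m(0)-U_I|^{5/3}\le C\tau_I^{5/3}.
$$

(d) We have $\E_{I^c}\eta_m(0)=G(\sum_{j\in I}w_m(j)\xi_j)$ with $G(y):=\E\psi^h(U_I+y)$. By Lemma \ref{fourier},
$$
G(y)-G(0)=\Theta\Big(\varphi_W(ht)\,\mathrm{Re}\big[\varphi_{U_I}(t)(e^{i\langle t,y\rangle}-1)\big]\Big).
$$
By (a) we may differentiate under the integral. The Hessian of $G$ is bounded by $C$, and $\nabla G(0)=-\Theta(t\,\varphi_W(ht)\,\mathrm{Im}\,\varphi_{U_I}(t))$.

Consider the first alternative of $F(\gamma)$. Then $|\mathrm{Im}\,\varphi(u)|=|\E(\sin u\xi_0-u\xi_0)|\le C|u|^{2+\vartheta}$. Telescoping the difference between $\prod_{j\notin I}\varphi(u_j)$ and its conjugate gives
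$$
|\mathrm{Im}\,\varphi_{U_I}(t)|\le\sum_{j\notin I}|\mathrm{Im}\,\varphi(u_j)|\,|\varphi_{U_{I\cup\{j\}}}(t)|.
$$
Since $\tau_{I\cup\{j\}}\le2\tau_0$, part (a) yields $|\nabla G(0)|^2\le C\|w_m\|_\infty^{2\vartheta}\le Cm^{-\nu}$. For $j\in I$, put $y_j:=\sum_{l\in I\setminus\{j\}}w_m(l)\xi_l$, which is independent of $\xi_j$. Taylor's formula and $0\le G\le1$ give
$$
\E\big|G(y_j+w_m(j)\xi_j)-G(y_j)\big|^2\le C|w_m(j)|^2\big(|\nabla G(0)|^2+\tau_I^2\big)+C\,\E\min(1,|w_m(j)\xi_0|^4).
$$
The left side dominates the $j$th term of $\Inf(\E_{I^c}\eta_m(0))$. The last expectation is at most $C|w_m(j)|^{2+2\vartheta}\le Cm^{-\nu}|w_m(j)|^2$. Summing over $j\in I$ gives the bound.

In the second alternative, $\nabla G(0)=0$ and the last expectation is at most $C|w_m(j)|^2\tau_I^2$, so the bound holds again. The variance bound follows from the Efron--Stein inequality if $\tau_I\le\tau_0$, and is trivial otherwise.
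\end{proof}

Part (d) is the substitute for the Hermite rank $2$ of the Gaussian theory. We use it to approximate $\eta_m$ by a sequence with a finite range of dependence. The telescoping below is in the spirit of the projection methods of McLeish (1975) and Ho and Hsing (1997). For an integer $L$, put $I_k(n):=\{j:|j-k|\le n\}$ and
$$
\zeta_{m,L}(k):=(1-\E_{I_k(Lm)})\,\E_{I_k(L^{24}m)^c}\,\eta_m(k),\qquad\bar\zeta_{m,L}:=\frac1N\sum_{k=0}^{N-1}\zeta_{m,L}(k).
$$
The sequence $\zeta_{m,L}$ is stationary, centered and bounded by $1$, and $\zeta_{m,L}(k)$ depends only on the $\xi_j$ with $|j-k|\le L^{24}m$.

\begin{lemma}\label{approx}
There exists $L_0$ such that, for $L\ge L_0$, $T\ge1$ and $N\ge4m$,
\begin{align}
\frac1{\sqrt{Tm}}\Big\|\sum_{k=0}^{T-1}\big(\eta_m(k)-\E\eta_m(0)-\zeta_{m,L}(k)\big)\Big\|_2&\le C\Big(L^{-\epsilon}+m^{-\epsilon}+m^{-\gamma-\epsilon}\sqrt{T/m}\Big),\label{A1}\\
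\sqrt{N/m}\;\E\big|IR_N(m)-\E\,IR_N(m)-\bar\zeta_{m,L}\big|&\le C\Big(L^{-\epsilon}+m^{-\epsilon}+m^{-\gamma-\epsilon}\sqrt{N/m}+\sqrt{m/N}\Big),\label{A2}\\
\E\big|IR_N(m)-\E\,IR_N(m)\big|&\le C\big(\sqrt{m/N}+m^{-\gamma-\epsilon}\big).\label{A3}
\end{align}
\end{lemma}

\begin{proof}
Let $F_0\in L^2$ be a function of $(\xi_j)$, let $F_k$ be its shift by $k$, and put $\mathsf P_k:=1-\E_{I_k(n)}$. These projections commute, so
$$
\E[\mathsf P_kF_k\cdot\mathsf P_lF_l]=\E[\mathsf P_lF_k\cdot\mathsf P_kF_l]\le\tfrac12\big(\|\mathsf P_lF_k\|_2^2+\|\mathsf P_kF_l\|_2^2\big).
$$
Summing over $k$ and $l$, and then using the Efron--Stein inequality, we get
\begin{equation}\label{basic}
\Big\|\sum_{k=0}^{T-1}\mathsf P_kF_k\Big\|_2^2\le T\sum_{l\in\Z}\|\mathsf P_lF_0\|_2^2\le T(2n+1)\,\Inf(F_0).
\end{equation}
Take $n=Lm$ and $F_k:=(1-\E_{I_k(L^{24}m)^c})\eta_m(k)$. Then
\begin{equation}\label{split}
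\eta_m(k)-\E\eta_m(0)-\zeta_{m,L}(k)=\mathsf P_kF_k+\big(\E_{I_k(n)}\eta_m(k)-\E\eta_m(0)\big).
\end{equation}

{\em First term of \eqref{split}.} By Lemma \ref{weights}(b), $\tau(x)^2\le C(m/x)^{1/2}$ for $x\ge m$. Lemma \ref{smooth}(c) gives the two bounds
$$
\|\mathsf P_lF_0\|_2^2\le\|F_0\|_2^2\le CL^{-10},\qquad\|\mathsf P_lF_0\|_2^2\le\|\mathsf P_l\eta_m(0)\|_2^2\le C\tau_{I_l(n)}^{5/3}.
$$
By the first bound, the indices $|l|\le L^8m$ contribute at most $CmL^{-2}$ to the middle sum of \eqref{basic}. For $x\ge L^8m$, H\"older's inequality gives
$$
\sum_{x<|l|\le2x}\tau_{I_l(n)}^{5/3}\le Cx^{1/6}\big(n\,\tau(x/2)^2\big)^{5/6}\le CmL^{5/6}(m/x)^{1/4}.
$$
The sum of these bounds over $x=2^iL^8m$, $i\ge0$, is at most $Cm/L$. Hence $\|\sum_{k<T}\mathsf P_kF_k\|_2^2\le CTm/L$.

{\em Second term of \eqref{split}.} Put $n_i:=2^in$ and $F_k^{(i)}:=\E_{I_k(n_i)}\eta_m(k)-\E\eta_m(0)$. Choose $L_0\ge2$ with $\tau(L_0m)\le\tau_0$. By Lemmas \ref{smooth}(d) and \ref{weights}(b),
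$$
\Inf(F_0^{(i)})^{1/2}\le C\big((m/n_i)^{2\sigma}+m^{-\nu/2}(m/n_i)^\sigma\big).
$$
Let $i^*$ be the first $i\ge0$ with $n_i\ge T$, and write $F_k^{(0)}=\sum_{i<i^*}(1-\E_{I_k(n_{i+1})})F_k^{(i)}+F_k^{(i^*)}$. Apply \eqref{basic} to each term with $i<i^*$, and use $\|\sum_{k<T}F_k^{(i^*)}\|_2\le T\,\Inf(F_0^{(i^*)})^{1/2}$. Since $1/4<\sigma<1/2$, this gives
$$
\Big\|\sum_{k<T}F_k^{(0)}\Big\|_2\le C\sum_{i\le i^*}\big(T\min(n_i,T)\,\Inf(F_0^{(i)})\big)^{1/2}\le C\sqrt{Tm}\,\Big(L^{1/2-2\sigma}+m^{-\nu/2}(T/m)^{1/2-\sigma}\Big).
$$
The last term in the bracket equals $m^{-\nu/2+\gamma(1-2\sigma)}(m^{-\gamma}\sqrt{T/m})^{1-2\sigma}$. By \eqref{sigmanu} it is at most $m^{-\epsilon}(1+m^{-\gamma}\sqrt{T/m})$. This proves \eqref{A1}.

Averaging over $N$ terms instead of $N-3m$ changes $IR_N(m)$ by $O(m/N)$. Replacing $\psi$ by $\psi^h$ then costs $O(m^{-\gamma-\epsilon})$ in $L^1$, by Lemma \ref{smooth}(b). So \eqref{A2} follows from \eqref{A1}. Taking $L=L_0$ gives \eqref{A3}, because $\|\bar\zeta_{m,L_0}\|_2\le C\sqrt{m/N}$.
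\end{proof}

\begin{proof}[Proof of Property \ref{MCLT}]
With a view to Proposition \ref{select}, we replace $1,\dots,p$ by arbitrary distinct positive numbers $s_1,\dots,s_n$. Put $\Gamma:=(\sigma_{s_i,s_j}(d))$ and fix $u\in\R^n\setminus\{0\}$.

\smallskip\noindent
{\bf Step 1: the matrix $\Gamma$.} The function $\psi$ is even, so its Hermite rank is at least $2$. By Lemma 1 of Arcones (1994), the covariance in the definition of $\sigma_{s,s'}$ is then bounded in modulus by $C$ times the sum of the squares of the four cross-covariances, with $C$ locally bounded in $d$. For $d<5/4$, the cross-spectral densities in \eqref{Zs} depend continuously on $d$ in $L^1\cap L^2$. So the cross-covariances are continuous in $d$, both pointwise and in $L^2(dt)$. The generalized dominated convergence theorem shows that $\Gamma$ is finite and continuous.

Let $Z\sim\mathcal N(0,R)$ and $\rho=\rho(d)$. The projection of $\psi(Z)$ on the second Wiener chaos is the differential at $R$ of $S\mapsto\Lambda(S_{12}/\sqrt{S_{11}S_{22}})$, applied to $ZZ^\top-R$. It equals $\Lambda'(\rho)\big(Z_1Z_2-\rho(Z_1^2+Z_2^2)/2\big)$. The other chaoses are orthogonal to this one and make a nonnegative contribution to the long-run variance $u^\top\Gamma u$. The Isserlis and Plancherel formulas therefore give
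$$
u^\top\Gamma u\ge\frac{4\pi\Lambda'(\rho)^2}{v(d)^2}\int_\R\Big(\sum_iu_is_i^{-2d-1}(\cos s_ix-\rho)\,|e^{\mathrm is_ix}-1|^4\Big)^2\frac{dx}{|x|^{4d+4}}.
$$
Let $s_i$ be the largest of the numbers for which $u_i\ne0$. The frequency $3s_i$ appears in the inner sum with a nonzero coefficient. Hence $u^\top\Gamma u>0$, which proves (i).

\smallskip\noindent
{\bf Step 2: convergence of the variance.} Let $m$ be as in (ii), and let $m_i$ be integers with $m_i/m\to s_i$. Put
$$
\eta(k):=\sum_iu_i\eta_{m_i}(k),\qquad\zeta(k):=\sum_iu_i\zeta_{m_i,L}(k),\qquad S_L:=\frac1{\sqrt{Nm}}\sum_{k=0}^{N-1}\zeta(k).
$$
Since $\|w_{m_i}\|_\infty\to0$, Lindeberg's theorem shows that $(Y_{m_i}(0),Y_{m_j}([mt]))$ converges in law to the corresponding Gaussian vector given by \eqref{Zs}. The function $\psi$ is bounded, and continuous outside the origin. Lemma \ref{smooth}(b) and dominated convergence then give, with $a$ an integer,
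$$
\lim_{a\to\infty}\lim_{m\to\infty}\frac1{am^2}\Var\Big(\sum_{k<am}\eta(k)\Big)=u^\top\Gamma u.
$$
The sequence $\zeta$ is bounded and $CL^{24}m$-dependent. So $(Tm)^{-1}\Var(\sum_{k<T}\zeta(k))$ is within $CL^{48}m/T$ of its limit as $T\to\infty$. Use this for $T=N$ and for $T=am$, apply \eqref{A1} with $T=am$, and let $N\to\infty$ and then $a\to\infty$. We obtain
\begin{equation}\label{var}
\limsup_{N\to\infty}\big|\,\|S_L\|_2-(u^\top\Gamma u)^{1/2}\big|\le CL^{-\epsilon}.
\end{equation}

\noindent
{\bf Step 3: asymptotic normality.} We use Theorem 2.6 of Chen and Shao (2004). If $(x_k)$ is a centered $b$-dependent sequence whose sum has variance $1$, then the Kolmogorov distance between this sum and $\mathcal N(0,1)$ is at most $75(10b+1)^2\sum_k\E|x_k|^3$. Here it gives
\begin{equation}\label{BE}
\sup_z\big|\Pr(S_L\le z\|S_L\|_2)-\Phi(z)\big|\le C\,\|S_L\|_2^{-3}L^{48}\sqrt{m/N}.
\end{equation}
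Let $N\to\infty$ and then $L\to\infty$ in \eqref{A2}, \eqref{var} and \eqref{BE}. By the Cram\'er--Wold device, $\sqrt{N/m}\,(IR_N(m_i)-\E\,IR_N(m_i))_i$ converges in law to $\mathcal N(0,\Gamma)$. This proves (ii).

\smallskip\noindent
{\bf Step 4: separated scales.} We shall also need the following fact. Let $(m_i')$ be a second family of windows, with reference scale $m'$, such that $m'/m\to\infty$ and $(m'/m)^2\sqrt{m/N}\to0$. Then the two normalized vectors converge jointly, and their limits are independent.

Define $\zeta'$ and $S_L'$ for the second family as in Step 2. Then $S_L+S_L'$ is a sum of $N$ terms which are bounded by $C(Nm)^{-1/2}$ and $CL^{24}m'$-dependent. If its variance stays away from $0$, the Chen--Shao bound is $O((m'/m)^2\sqrt{m/N})$ for fixed $L$. So it suffices to show that $\Cov(S_L,S_L')\to0$.

The variable $\zeta(k)$ depends on an interval $B_k$ of at most $C_Lm$ innovations, centered at $k$. The variable $\zeta_{m_i',L}(0)$ is the image of $\eta_{m_i'}(0)-\E\eta_{m_i'}(0)$ under a projection which commutes with $\E_{B_k^c}$. By Lemma \ref{smooth}(d), with $\tau$ computed from $w_{m_i'}$,
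$$
|\E\,\zeta(k)\zeta_{m_i',L}(0)|\le C\|\E_{B_k^c}\zeta_{m_i',L}(0)\|_2\le C\big(\tau_{B_k}^2+(m')^{-\nu/2}\tau_{B_k}\big).
$$
The left side vanishes for $|k|>C_Lm'$, and $\sum_k\tau_{B_k}^2\le C_Lm$. By the Cauchy--Schwarz inequality,
$$
|\Cov(S_L,S_L')|\le\frac1{\sqrt{mm'}}\sum_k|\E\,\zeta(k)\zeta'(0)|\le C_L\big(\sqrt{m/m'}+(m')^{-\nu/2}\big)\to0.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Property \ref{mean}]
{\bf Step 1: part (i).} Put $P(x):=32\sin^4(x/2)(\cos x-\rho(d))$. By \eqref{Zs},
$$
\int_0^\infty P(x)\,x^{-2d'-2}dx=v(d')\big(\rho(d')-\rho(d)\big)\qquad(-1/2<d'<5/4).
$$
This vanishes for $d'=d$, and therefore $V_m^2(\rho_m-\rho(d))=\int_0^\infty\omega(\lambda)P(m\lambda)\,d\lambda$. The mean value of the trigonometric polynomial $P$ is $\bar P=-(8+12\rho(d))$. Suppose that $\beta^*<2$.
\begin{itemize}
\item If $\beta<2d+1$, then $\lambda^{2d+2-\beta}\omega(\lambda)$ is bounded and tends to $c_1$ at $0$. By dominated convergence, the integral is $m^{2d+1-\beta}\big(c_1v(d-\beta/2)(\rho(d-\beta/2)-\rho(d))+o(1)\big)$.
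\item If $\beta=2d+1$, then $\omega(\lambda)-c_1\lambda^{-1}\ind_{\lambda<1}$ is integrable. The integral is $c_1\bar P\log m+O(1)$.
\item If $\beta>2d+1$, then $\omega$ is integrable. By the Riemann--Lebesgue lemma, the integral tends to $D\bar P$.
\end{itemize}
Dividing by $V_m^2$ and expanding $\Lambda$ gives \eqref{B}. If $0<\gamma<\min(\beta^*,2)$, then $SL(d,\gamma)$ holds with $c_1=0$. The first case, applied to $P$ and to $32\sin^4(x/2)$, gives
\begin{equation}\label{rough}
\rho_m=\rho(d)+O(m^{-\gamma}),\qquad V_m^2=c_0v(d)m^{2d+1}\big(1+O(m^{-\gamma})\big).
\end{equation}

\noindent
{\bf Step 2: an Edgeworth expansion.} Assume $M(\gamma)$ with $\gamma\le\beta^*$, and put $q:=2+2\gamma<6$. If $d<0$, then $qd\ge4d(1+d)>-1$. So Lemma \ref{weights}(a) applies in all cases, and $u_j=\langle w_m(j),t\rangle$ satisfies
\begin{equation}\label{power}
\sum_j|u_j|^k\le Cm^{1-k/2}|t|^k\qquad(2\le k\le q).
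\end{equation}
By Lemmas \ref{smooth}(b) and \ref{fourier},
\begin{equation}\label{diff}
\E\,IR_N(m)-\Lambda(\rho_m)=\Theta\Big(\varphi_W(ht)\big(\mathrm{Re}\,\varphi_{Y_m(0)}(t)-e^{-t^\top R_mt/2}\big)\Big)+o(m^{-\gamma}).
\end{equation}
By Lemma \ref{smooth}(a), the region $|t|>\log m$ contributes less than any power of $1/m$. On $|t|\le\log m$ we have $\sup_j|u_j|\to0$. As $u\to0$,
$$
\log\varphi(u)=-\frac{u^2}2+\sum_{3\le k\le q}\frac{\kappa_k(iu)^k}{k!}+o(|u|^q).
$$
Hence $\varphi_{Y_m(0)}(t)=\exp(-t^\top R_mt/2+x+iy)$ with $x,y$ real and uniformly small, and $e^x\cos y-1=x-y^2/2+O(x^2+y^4)$. The error terms below are uniform on $|t|\le\log m$, up to a factor $|t|^2(1+|t|)^C$. After multiplication by the Gaussian weight, this factor is integrable for $\Theta$.

If $\gamma<1$, then \eqref{power} gives $x=o(m^{-\gamma})$ and $y=O(m^{-1/2})+o(m^{-\gamma})$. So \eqref{diff} is $o(m^{-\gamma})$, which proves (ii) in this case. If $\gamma\ge1$, then
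$$
x=\frac{\kappa_4}{24}\sum_ju_j^4+o(m^{-\gamma}),\qquad y=-\frac{\kappa_3}6\sum_ju_j^3+O(m^{-3/2})+o(m^{-\gamma}).
$$
Since $\gamma<2$ and $\varphi_W(ht)=1+O(h^2|t|^2)$, the quantity \eqref{diff} equals
\begin{equation}\label{edge}
\Theta\Big(e^{-t^\top R_mt/2}\Big[\frac{\kappa_4}{24}\sum_ju_j^4-\frac{\kappa_3^2}{72}\Big(\sum_ju_j^3\Big)^2\Big]\Big)+o(m^{-\gamma}).
\end{equation}

\noindent
{\bf Step 3: the constant $K$.} Now $\gamma\ge1$, so that $d\ge0$. We may decrease $\delta$ so that $\gamma-1<\delta<\gamma/2$. Then $\delta<\min(1,d+1/2)$. Let $g:\R\to\R^2$ be the function whose Fourier transform $\widehat g(x)=\int g(s)e^{isx}ds$ is given by
$$
\widehat g(x)=\frac{A_0\,x^{-d}}{\sqrt{c_0v(d)}}\,\frac{(e^{ix}-1)^2}{ix}\,(1,e^{ix})\quad(x>0),\qquad\widehat g(-x)=\overline{\widehat g(x)}.
$$
Note that $|A_0|^2=2\pi c_0$. Put $T_k(t):=\int\langle g(s),t\rangle^kds$ for $k=3,4$. Define $g_m$ and $w_m^0$ by $\widehat g_m:=\widehat g\,\ind_{[-m,m]}$ and $\widehat w_m^0(\lambda):=m^{1/2}\widehat g_m(m\lambda)$. Assumption $M(\gamma)$ and \eqref{rough} give
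$$
|\widehat w_m(\lambda)-\widehat w_m^0(\lambda)|\le Cm^{1/2}H(m|\lambda|)\,(|\lambda|^\delta+m^{-\delta})\qquad(|\lambda|\le\pi).
$$
Since $\delta<d+1/2$, we obtain $\|w_m-w_m^0\|_2+\|g-g_m\|_2\le Cm^{-\delta}$. By the Hausdorff--Young inequality, $\|w_m\|_{2k-2}^{k-1}+\|w_m^0\|_{2k-2}^{k-1}\le Cm^{1-k/2}$ and $\|g\|_{2k-2}+\|g_m\|_{2k-2}\le C$.

The function $\widehat w_m^0$ is supported in $[-1,1]$, and $k<2\pi$. So the $k$-fold convolutions of $\langle\widehat w_m^0,t\rangle$ on the circle and on the line agree at $0$. This means that $\sum_j\langle w_m^0(j),t\rangle^k=m^{1-k/2}\int\langle g_m(s),t\rangle^kds$. The Cauchy--Schwarz inequality now yields
$$
\sum_ju_j^k=m^{1-k/2}\big(T_k(t)+O(m^{-\delta}|t|^k)\big)\qquad(k=3,4).
$$
Insert this and $R_m=R+O(m^{-\delta})$ in \eqref{edge}. Since $1+\delta>\gamma$, we get (ii) with
\begin{equation}\label{K}
\begin{split}
K&:=\Theta\Big(e^{-t^\top Rt/2}\Big[\frac{\kappa_4}{24}T_4(t)-\frac{\kappa_3^2}{72}T_3(t)^2\Big]\Big)\\
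&\phantom{:}=\int_0^{2\pi}\Omega(\theta)\Big[\frac{\kappa_4\,T_4(e_\theta)}{12(1+\rho(d)\sin2\theta)^2}-\frac{\kappa_3^2\,T_3(e_\theta)^2}{9(1+\rho(d)\sin2\theta)^3}\Big]d\theta.
\end{split}
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
By Property \ref{mean}, $\E\,IR_N(jm)=\Lambda_0(d)+K/(jm)+o(\sqrt{m/N})$. Also $m^{-2}=o(\sqrt{m/N})$. Property \ref{MCLT} and a second order Taylor expansion of $\Lambda_0^{-1}$ give \eqref{vec}. In each of the three listed cases it follows that $\sqrt{N/m}\,(\widehat D_N(m)-J_r\theta_m)$ converges to $\mathcal N(0,\Sigma(d))$, for a vector $\theta_m$ with first coordinate $d$. By Property \ref{MCLT}(i), $\widehat\Sigma_N(m)$ converges in probability to the invertible matrix $\Sigma(d)$. Slutsky's lemma and Cochran's theorem give the last two limits.
\end{proof}

\begin{proof}[Proof of Proposition \ref{select}]
Write $m^*=m_N^*$ and $b(m):=m^{-\gamma}\ell(m)$, so that $b(m^*)^2\asymp m^*/N$. Let $\mathcal M_N:=\{[N^\alpha]:\alpha\in\mathcal A_N\}$ and
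$$
\mathbf e(m):=\big(IR_N(jm)-\E\,IR_N(jm)\big)_{1\le j\le p}.
$$
Let $\Pi$ be the Euclidean projection on the orthogonal complement of the columns of $J_r$. The vector $\mathbf v:=\Pi(j^{-\gamma})_{1\le j\le p}$ is nonzero. Indeed, a nontrivial combination of at most three distinct powers has at most two positive zeros, and $p\ge3$.

The grid is geometric, so \eqref{A3} gives $\sum_{m\in\mathcal M_N}\E|\mathbf e(m)|\to0$. Hence $\mathbf e(m)\to0$ and $\widehat\Sigma_N(m)\to\Sigma(d)$ in probability, uniformly on $\mathcal M_N$. There is thus an event $\mathcal E_N$, of probability tending to $1$, on which, for all $m\in\mathcal M_N$,
\begin{gather}
c\,|\Pi\widehat D_N(m)|^2\le\widehat Q_N(m)\le C\,|\Pi\widehat D_N(m)|^2,\label{Q1}\\
\Lambda_0'(d)\,\Pi\widehat D_N(m)=\mathbf b(m)+\Pi\mathbf e(m)+O\big(|\mathbf e(m)|^2+m^{-\epsilon}|\mathbf e(m)|\big).\label{Q2}
\end{gather}
Here $\mathbf b(m):=\Lambda_0'(d)\,\Pi\big(\Lambda_0^{-1}(\E\,IR_N(jm))\big)_{j}$ is deterministic. By \eqref{exact} and $m^{-2}=o(b(m))$, it satisfies $\mathbf b(m)=B'b(m)(\mathbf v+o(1))$.

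\smallskip\noindent
{\bf Step 1: windows close to $m^*$.} At the point of $\mathcal M_N$ nearest to $m^*$, relations \eqref{A3}, \eqref{Q1} and \eqref{Q2} give $\widehat Q_N=O_P(m^*/N)$. For the first part of \eqref{window} it is therefore enough to prove that, for each fixed $T>0$,
\begin{equation}\label{goal}
\lim_{M\to\infty}\limsup_{N\to\infty}\sum_{m\in\mathcal M_N\setminus[m^*/M,\,Mm^*]}\Pr\big(\mathcal E_N,\ \widehat Q_N(m)\le Tm^*/N\big)=0.
\end{equation}

\noindent
{\bf Step 2: short windows.} Let $m<m^*/M$. Then $b(m)\ge cM^{\gamma/2}\sqrt{m^*/N}$. If $|\mathbf e(m)|\le c'b(m)$ with $c'$ small, then on $\mathcal E_N$ we have $\widehat Q_N(m)\ge c\,b(m)^2$, which exceeds $Tm^*/N$ for large $M$. By \eqref{A3} and Markov's inequality,
$$
\Pr\big(|\mathbf e(m)|>c'b(m)\big)\le C\big(\sqrt{m/m^*}+m^{-\epsilon}\big).
$$
These windows contribute at most $CM^{-1/2}+o(1)$ to \eqref{goal}.

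\smallskip\noindent
{\bf Step 3: long windows.} Let $m>Mm^*$. Put $x:=\max(m^*/m,m/N)$ and $L:=[x^{-1/200}]$, and note that $1/m\le x\le\max(1/M,1/\log N)$. Fix a unit vector $u$ in the range of $\Pi$. Let $S_L$ be as in the proof of Property \ref{MCLT}, with $m_j=jm$.

We first check that $\|S_L\|_2\ge c$. Inequality \eqref{var} holds along every sequence of windows in the present range, with the same constant. So for a fixed large $L_1$ we have $\|S_{L_1}\|_2\ge\frac12(u^\top\Gamma_p(d)u)^{1/2}$ uniformly in this range, once $N$ is large. When $M$ and $N$ are large we have $L\ge L_1$, and \eqref{A1} gives $\|S_L-S_{L_1}\|_2\le C(L_1^{-\epsilon}+m^{-\epsilon})$. Hence $\|S_L\|_2\ge c$. By \eqref{BE}, $S_L$ falls in any given interval of length $z$ with probability at most $C(z+x^{1/4})$.

Put $\Xi_1:=\sqrt{N/m}\,|\mathbf e(m)|$ and $\Xi_2:=|\sqrt{N/m}\,u^\top\mathbf e(m)-S_L|$. By \eqref{A2} and \eqref{A3}, $\E\,\Xi_1\le C$ and $\E\,\Xi_2\le Cx^\epsilon$. Fix this $\epsilon\le1/2$, small enough for \eqref{Q2} to hold as well. On the event in \eqref{goal}, relations \eqref{Q1} and \eqref{Q2} give
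$$
\big|S_L+\sqrt{N/m}\,u^\top\mathbf b(m)\big|\le C\sqrt{Tx}+\Xi_2+C\big(x^{1/2}\,\Xi_1^2+x^\epsilon\,\Xi_1\big).
$$
Outside an event of probability $Cx^{\epsilon/4}$ we have $\Xi_1\le x^{-\epsilon/4}$ and $\Xi_2\le x^{\epsilon/2}$. The right side is then at most $C_Tx^{\epsilon/2}$. As $\mathbf b(m)$ is deterministic, the probability in \eqref{goal} is at most $C_Tx^{\epsilon/4}$. The long windows thus contribute at most $C_TM^{-\epsilon/4}+o(1)$.

This proves \eqref{goal}, and hence the first part of \eqref{window}. The second part follows from the definition of $\widetilde m_N$, since $\widehat\alpha_N/(1-\widehat\alpha_N)=1/(2\gamma)+O_P(\log\log N/\log N)$.

\smallskip\noindent
{\bf Step 4: the CLT at the random window.} Let $k_N:=[\log m^*]$ and $m_i:=[e^{k_N+i}]$. Let $\widetilde m_{N,i}$ be the deterministic value that $\widetilde m_N$ takes when $m_i$ is selected. Fix $n$, and let $\widehat\imath$ be the smallest minimizer of $\widehat Q_N(m_i)$ over $|i|\le n$. By \eqref{window},
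\begin{equation}\label{local}
\lim_{n\to\infty}\limsup_{N\to\infty}\Pr(\widetilde m_N\ne\widetilde m_{N,\widehat\imath})=0.
\end{equation}
The vectors $\sqrt{N/m_0}\,\mathbf b(m_i)$, $|i|\le n$, are bounded. We work along a subsequence on which they converge.

Nonzero integer powers of $e$ are irrational, so the numbers $je^i$, $1\le j\le p$, $|i|\le n$, are distinct. By Steps 1--3 of the proof of Property \ref{MCLT}, $(\sqrt{N/m_0}\,\mathbf e(m_i))_{|i|\le n}$ converges to a Gaussian vector $(G_i)_{|i|\le n}$ which has a density. The statistic $\widehat Q_N(m)$ is a quadratic form in $\Pi\widehat D_N(m)$, and this form converges in probability to one that is positive definite on the range of $\Pi$. By \eqref{Q2}, $(N\widehat Q_N(m_i)/m_0)_i$ converges in law to a vector $(Q_i)_i$, where $Q_i$ is a nonconstant polynomial in $G_i$ alone. The $Q_i$ are therefore almost surely distinct.

For each $i$, the ratio $\widetilde m_{N,i}/m_0$ tends to infinity like a power of $\log N$. By Step 4 of the proof of Property \ref{MCLT}, $\sqrt{N/\widetilde m_{N,i}}\,\mathbf e(\widetilde m_{N,i})$ converges, jointly with the previous vector, to a vector $G\sim\mathcal N(0,\Gamma_p(d))$ independent of $(Q_l)_l$. Since there are no ties in the limit, every bounded continuous $\phi$ satisfies
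$$
\sum_{|i|\le n}\E\Big[\ind_{\widehat\imath=i}\;\phi\Big(\sqrt{N/\widetilde m_{N,i}}\;\mathbf e(\widetilde m_{N,i})\Big)\Big]\longrightarrow\sum_{|i|\le n}\Pr\big(Q_i=\min_lQ_l\big)\,\E\phi(G)=\E\phi(G).
$$
The limit does not depend on the subsequence. With \eqref{local}, this shows that $\sqrt{N/\widetilde m_N}\,\mathbf e(\widetilde m_N)$ converges in law to $G$.

Finally, \eqref{window} gives $\sqrt{N/\widetilde m_N}\;b(\widetilde m_N)\to0$ in probability. So \eqref{vec} holds at $m=\widetilde m_N$, with $K'$ in place of $K$, and \eqref{ACLT} follows as in the proof of Theorem \ref{fixed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In the three cases $M(\beta^*)$ holds, and hence so does $F(\beta^*)$. Property \ref{mean} gives
$$
\E\,IR_N(m)=\Lambda_0(d)+K/m+(B+o(1))\,m^{-\beta^*}\ell(m).
$$
This is \eqref{exact} with $\gamma=\beta^*$. In cases (a) and (c), take $K'=K$ and $B'=B$. In case (b), take $K'=0$, with $B'=B+K$ if $\ell\equiv1$ and $B'=B$ if $\ell=\log$. Proposition \ref{select} applies, and the rates follow from \eqref{window} and \eqref{ACLT}.
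\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Put $v_1:=(-1,0)/\sqrt2$, $v_2:=(1,-1)/\sqrt2$, $v_3:=(0,1)/\sqrt2$ and $y_l:=\langle v_l,t\rangle$. Then $\sum_ly_l=0$ and, for $d=0$, $\sum_ly_l^2=t^\top Rt$. With this matrix $R$, define
\begin{equation}\label{Iq}
\mathcal I_q:=\Theta\Big(e^{-t^\top Rt/2}\sum_{l=1}^3|y_l|^q\Big).
\end{equation}
The signs of these constants are found in Lemma \ref{signs} below. Note that $\Theta$ vanishes on functions of $t^\top Rt$, because the radial integral is then independent of $\theta$ and $\int\Omega=0$.

\smallskip
(i) Here $\widehat g(x)=(2\pi/v(d))^{1/2}(ix)^{-d-1}(e^{ix}-1)^2(1,e^{ix})$. This is a real-analytic function of $d\in(-1/4,5/4)$ with values in $L^{4/3}\cap L^{3/2}$. By the Hausdorff--Young inequality, $g$ is analytic with values in $L^4\cap L^3$. So \eqref{K} defines an analytic function $K(d)$ on this interval.

For $d=0$, $g$ equals $v_l$ on $(l-1,l)$, $l=1,2,3$, and vanishes elsewhere. Thus $T_k=\sum_ly_l^k$. Since $\sum_ly_l=0$, Newton's identities give $T_4=\frac12(t^\top Rt)^2$ and $T_3^2=3\sum_ly_l^6-\frac34(t^\top Rt)^3$. Therefore $K(0)=-\kappa_3^2\,\mathcal I_6/24>0$, and $K$ has finitely many zeros in $[0,1]$.

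For $d\in(0,1]$ we have $\beta^*>1$, and $M(1)$ holds. Property \ref{mean} gives $\E\,IR_N(m)=\Lambda_0(d)+(K+o(1))/m$. When $K\ne0$, Proposition \ref{select} applies with $r=\gamma=1$ and $B'=K$. The Gaussian limit in \eqref{ACLT} is nondegenerate, so \eqref{window} gives the claim.

\smallskip
(ii) Assumption $F(\gamma)$ holds, with any $\vartheta<\gamma$. Let $q:=2+2\gamma\in(2,4)$. For some $C_q>0$,
\begin{equation}\label{frac}
\int_0^\infty\Big(\cos xu-1+\frac{x^2u^2}2\Big)\frac{dx}{x^{1+q}}=C_q|u|^q,
\end{equation}
and the integrand is nonnegative. The density of $\xi_0$ is proportional to $|x|^{-1-q}$ outside a bounded interval. Hence $\log\varphi(u)=-u^2/2+(\kappa+o(1))|u|^q$ as $u\to0$, for some $\kappa>0$. Relations \eqref{power} and \eqref{diff} remain valid. As in Step 2 of the proof of Property \ref{mean}, they give
$$
\E\,IR_N(m)-\Lambda(\rho_m)=\kappa\,\Theta\Big(e^{-t^\top R_mt/2}\sum_j|u_j|^q\Big)+o(m^{-\gamma}).
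$$
Let $w_m^1$ be the weights associated with $A\equiv1$. They take each value $v_l/\sqrt m$ exactly $m$ times and vanish otherwise. Here $V_m^2\sim2m$, and
$$
|\widehat w_m(\lambda)-\widehat w_m^1(\lambda)|\le Cm^{1/2}H(m|\lambda|)\,\big|A(\lambda)\sqrt{2m}/V_m-1\big|.
$$
The Hausdorff--Young inequality and dominated convergence give $\|w_m-w_m^1\|_q=o(m^{1/q-1/2})$. So $\sum_j|u_j|^q=m^{-\gamma}(\sum_l|y_l|^q+o(1)|t|^q)$. Since $\Lambda(\rho_m)-\Lambda_0(0)=O(m^{-\beta})$ and $\beta>\gamma$, expansion \eqref{exact} holds with $K'=0$, $\ell\equiv1$ and $B'=\kappa\,\mathcal I_q>0$. Proposition \ref{select} concludes the proof.
\end{proof}

\begin{lemma}\label{signs}
The constants \eqref{Iq} satisfy $\mathcal I_q>0$ for $2<q<4$, and $\mathcal I_6<0$.
\end{lemma}

\begin{proof}
Let $s=(s_1,s_2,s_3)$ be a standard Gaussian vector of the plane $s_1+s_2+s_3=0$. Then $Z:=\sum_ls_lv_l\sim\mathcal N(0,R)$. By Lemma \ref{fourier},
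$$
\Psi(x):=\sum_{l=1}^3\big(\E\psi(Z+xv_l)-\E\psi(Z)\big)=\Theta\Big(e^{-t^\top Rt/2}\sum_l(\cos xy_l-1)\Big).
$$
Both $\sum y_l^2$ and $\sum y_l^4$ are functions of $t^\top Rt$, so $\mathcal I_2=\mathcal I_4=0$. By \eqref{frac} and Taylor's formula,
\begin{equation}\label{Psi}
C_q\,\mathcal I_q=\int_0^\infty\Psi(x)\frac{dx}{x^{1+q}}\quad(2<q<4),\qquad\Psi(x)=-\frac{x^6}{720}\,\mathcal I_6+O(x^8)\quad(x\to0).
\end{equation}
On the other hand, shifting the Gaussian density and using that $\psi$ is even gives $\E\psi(Z+xv_l)=e^{-x^2/3}\,\E[\psi(Z)\cosh xs_l]$. With $p_n:=\sum_ls_l^n$, we get
\begin{equation}\label{series}
\Psi(x)=e^{-x^2/3}\sum_{n\ge1}\frac{x^{2n}}{(2n)!}\,\Cov(\bar\psi,p_{2n}),
\end{equation}
where $\bar\psi$ is the average of $\psi(Z)=|s_3-s_1|/(|s_2-s_1|+|s_3-s_2|)$ over the permutations of $s$.

Let $a,b$ be the gaps between the ordered coordinates of $s$, and put $z:=ab/(a+b)^2\in[0,1/4]$. Then
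$$
\bar\psi=\frac13\Big(1+\frac a{a+2b}+\frac b{2a+b}\Big)=\frac{4-z}{3(2+z)}.
$$
We have $|s|^2=\frac23(a+b)^2(1-z)$, and the discriminant formula reads $a^2b^2(a+b)^2=\frac12|s|^6-27(s_1s_2s_3)^2$. Hence
$$
\chi:=\frac{(s_1s_2s_3)^2}{|s|^6}=\frac1{54}-\frac{z^2}{8(1-z)^3}.
$$
So $\bar\psi$ is a strictly increasing function of the nondegenerate variable $\chi\ge0$, which is independent of $|s|$.

Newton's recursion is $p_n=\frac12|s|^2p_{n-2}+s_1s_2s_3\,p_{n-3}$, with $p_0=3$, $p_1=0$ and $p_2=|s|^2$. It shows that $p_{2n}/|s|^{2n}$ is a polynomial in $\chi$ with nonnegative coefficients, and that $p_6/|s|^6=\frac14+3\chi$. By Chebyshev's association inequality, $\Cov(\bar\psi,p_{2n})\ge0$ for all $n$. The covariance is zero for $n\le2$ and positive for $n=3$. By \eqref{series}, $\Psi(x)>0$ for $x\ne0$, and $\Psi(x)/x^6$ has a positive limit at $0$. The lemma now follows from \eqref{Psi}.
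\end{proof}

\end{document}
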